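\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\vep}{\varepsilon}
\newcommand{\trt}{t_{\mathrm{rt}}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Multicanonical sampling is exponentially slow]{Multicanonical sampling on the planar Potts model with five or more colors is exponentially slow, at exactly the rate of the droplet--strip barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multicanonical sampling makes all energies equally likely in order to remove the exponential slowing down at first order phase transitions. We consider the $q$-state Potts model on the $L\times L$ torus for any $q\ge5$ and prove that the mean time of a round trip between the disordered and the ordered phase is $\exp((b+o(1))L)$. Here $b>0$ is the excess surface tension of a droplet that reaches around the torus, as predicted by droplet theory. No other weight function of the energy gives a smaller exponent, whatever dynamics is used, provided it changes $o(L^2)$ spins per step. For the planar Potts model this answers a question raised in \cite{EL}.
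\end{abstract}

\subjclass[2010]{60J10, 60K35, 82B20, 82B26}
\keywords{Multicanonical sampling, Potts model, first order phase transition, Wulff shape, Markov chain Monte Carlo}
\maketitle

\section{Introduction}

Much of what is known numerically about spin systems comes from Markov chain Monte Carlo. One runs a chain whose stationary distribution is the Gibbs measure and averages along its path. At a first order phase transition this procedure breaks down. The Gibbs measure then lives on two phases with different energy densities, the energies in between are exponentially unlikely, and a local chain needs exponentially many steps to get from one phase to the other.

The usual remedy is to change the stationary distribution. Each configuration receives a weight that depends on its energy, chosen so that intermediate energies become likely, and Gibbs averages are recovered by reweighting. The best known choice is the multicanonical one of \cite{BN}, under which the energy histogram is flat. Two questions arise.
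\begin{enumerate}
\item Does a flat histogram remove the exponential slowing down? If not, which exponential rate remains?
\item Can this rate be lowered by better weights or by a better local dynamics?
\end{enumerate}
\cite{EL} showed that a related method, Equi-Energy sampling, is slow near the first order transition of the mean-field Potts model. They left open whether multicanonical sampling has the same defect.

We answer both questions for the model on which \cite{BN} demonstrated their method, the Potts model on the two-dimensional torus of side $L$. The result covers all $q\ge5$, that is, all cases in which the transition is of first order. The round-trip time of multicanonical sampling satisfies
\[
\lim_{L\to\infty}\frac1L\log\trt=b>0,
\]
where $b$ solves an explicit isoperimetric problem, and the answer to the second question is no.

Section 2 describes the model and defines $b$. Section 3 introduces the algorithm and reviews earlier work. Section 4 contains the main result, Theorem \ref{main}, and its proof. The mechanism is geometric. The energy fixes the area of the ordered phase but not its shape. The optimal shape jumps from a droplet to a strip at a certain area, while the shape seen by a local chain must change continuously. Weights that depend on the energy alone cannot favor the shapes in between. For the matching upper bound we construct a random path of single spin changes along which an interface moves in any prescribed way, at no more than its surface tension cost (Proposition \ref{plant}).

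\section{The Potts model on the torus}

Fix an integer $q\ge5$. The letters $c,C$ denote positive constants that may change from line to line. Let $T_L=(\Z/L\Z)^2$ have $N=L^2$ sites and edge set $\mathbb E$, and let $\Omega=\{1,\dots,q\}^{T_L}$. Writing $\delta_A$ for the indicator of $A$, we put
\[
H(\sigma)=\sum_{xy\in\mathbb E}\delta_{\sigma_x=\sigma_y},\qquad \pi_\beta(\sigma)=\frac{e^{\beta H(\sigma)}}{Z_\beta}.
\]
By subadditivity there is a convex function $\mathfrak p$ such that, locally uniformly in $\beta$,
\begin{equation}\label{pressure}
|\log Z_\beta-2N\mathfrak p(\beta)|\le CL .
\end{equation}
Let $\beta_c=\log(1+\sqrt q)$, $\pi=\pi_{\beta_c}$ and $p=1-e^{-\beta_c}$. Draw $\sigma$ from $\pi$ and open each monochromatic edge independently with probability $p$. The set $\omega$ of open edges has the random-cluster law $\phi(\omega)\propto\sqrt q^{\,|\omega|}q^{\#\text{clusters}}$. Given $\omega$, its clusters carry independent uniform colors (see \cite{Gr}). We write $\QQ$ for the joint law of $(\omega,\sigma)$.

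\cite{DGHMT} proved that the transition at $\beta_c$ is discontinuous. Thus the left and right derivatives of $\mathfrak p$ at $\beta_c$ satisfy $h_d<h_o$. They also proved that under the free random-cluster measure on $\Z^2$ at $\beta_c$ the origin is connected to distance $n$ with probability at most $e^{-cn}$. We measure the energy by
\[
u(\sigma)=\frac{H(\sigma)/2N-h_d}{h_o-h_d},
\]
so that $u\approx0$ in the disordered phase and $u\approx1$ in the ordered phase.

The surface tension between the phases is defined through an auxiliary model. Let $X\in\{-1,0,1\}^{\mathbb E}$. Draw the edge $e$ if $X_e=1$, its dual edge $e^*$ if $X_e=-1$, and nothing if $X_e=0$. Let $G(X)$ be the union of the drawn edges and all primal and dual vertices, viewed as a subset of the continuous torus. Its components are the \emph{clusters} of $X$, and the components of its complement are the \emph{regions}. Let $k(X)$ be the number of clusters and $n_0(X)$ the number of zeros. With $\kappa=(2+\sqrt q)^{1/2}>2$, put
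\begin{equation}\label{psi}
\psi_L(X)\propto 2^{k(X)}\Big(\frac{\kappa-2}{2}\Big)^{n_0(X)} .
\end{equation}
For a finite set $\Lambda$ of edges of $\Z^2$, define $\psi^\pm_\Lambda$ by the same weights with $X\equiv\pm1$ off $\Lambda$. The number of components of a graph is supermodular in its edge set, so these weights satisfy the FKG lattice condition. Hence the conditional laws given some of the edges are positively associated and increasing in the conditioning.

By Euler's formula, $(\{X=1\},\{X\ge0\})$ in the plane is the Ashkin--Teller random-cluster model of \cite{PV}, at the self-dual parameters $U>J$ with $\coth 2J=\kappa$. We use the following results from the preprint \cite{DGO}: uniqueness and ratio weak mixing (Section 3 there, in particular Theorem 3.3) and the Ornstein--Zernike asymptotics (Theorem 1.5 there).

\begin{theorem}[\cite{DGO}]\label{input}\leavevmode
\begin{enumerate}
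\item[(a)] As $\Lambda$ increases to the whole lattice, $\psi_\Lambda^+$ and $\psi^-_\Lambda$ converge to the same measure $\psi$.
\item[(b)] Let the events $A,A'$ be determined by finite edge sets $\Lambda,\Lambda'$. If $\eta:=C\sum_{e\in\Lambda,e'\in\Lambda'}e^{-c\dist(e,e')}<1$, then
\[|\psi(A\cap A')-\psi(A)\psi(A')|\le\eta\,\psi(A)\psi(A').\]
\item[(c)] There is a norm $\tau$ on $\mathbb R^2$ such that, for $x\in\Z^2\setminus\{0\}$,
\[c|x|^{-1/2}e^{-\tau(x)}\le\psi(0\leftrightarrow x)\le C|x|^{-1/2}e^{-\tau(x)}.\]
\end{enumerate}
\end{theorem}

By (a), $\psi$ is invariant under the symmetries of $\Z^2$ and under the exchange of the primal and dual lattices. So (c) holds for dual clusters as well, and $\tau(x_1,x_2)$ is a symmetric, nondecreasing function of $|x_1|$ and $|x_2|$. Put $\tau_1=\tau(1,0)$.

For a set $U$ in the plane or in the unit torus $\T$, let $|U|$ be its area and $\Per(U)$ the $\tau$-length of its reduced boundary. We refer to \cite{Maggi} for sets of finite perimeter. Let
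\[
W=\{y:x\cdot y\le\tau(x)\text{ for all }x\},\qquad \lambda_*=\tau_1^2/|W| .
\]
Wulff's inequality states that $\Per(U)\ge2\tau_1\sqrt{|U|/\lambda_*}$ for planar sets, with equality only for translates of dilates of $W$. The \emph{width} of a planar set is the length of its horizontal projection. The dilate $W_*=(\tau_1/|W|)W$ has area $\lambda_*$, width $2\lambda_*$ and perimeter $2\tau_1$, which is also the perimeter of a flat strip in $\T$. We define
\begin{align}
I(\lambda)&=2\tau_1\min\big\{\sqrt{\lambda/\lambda_*},\,1,\,\sqrt{(1-\lambda)/\lambda_*}\big\},\qquad 0\le\lambda\le1,\notag\\
b&=\min\{\Per(K):K\text{ convex},\ |K|\ge\lambda_*,\ \text{width}(K)\ge1\}-2\tau_1.\label{b}
\end{align}
The minimum exists by Blaschke's selection theorem. For the Euclidean norm the minimizer would be a lens bounded by two circular arcs, and $b/2\tau_1=0.1346\ldots$, the constant of \cite{LZ}.

\begin{lemma}\label{bpos}
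We have $\frac14\le\lambda_*<\frac12$ and $0<b<\tau_1$. Every compact convex set $K$ of width at least $1$ satisfies
\begin{equation}\label{lens}
\Per(K)\ge b+2\tau_1\min\{1,\sqrt{|K|/\lambda_*}\}.
\end{equation}
\end{lemma}

\begin{proof}
$W$ lies between the $\ell^1$-ball and the $\ell^\infty$-ball of radius $\tau_1$. So $\frac14\le\lambda_*\le\frac12$, and $\lambda_*=\frac12$ only if $\tau=\tau_1\|\cdot\|_\infty$. Suppose the latter holds. Let $x=(4n,0)$, and let $V$ count the sites $z\in[n,3n]\times[-n,n]$ with $0\leftrightarrow z$. All sites of this box satisfy $\tau(z)+\tau(x-z)=\tau(x)$. By the FKG inequality and Theorem \ref{input}(c),
\[
\psi[V\delta_{0\leftrightarrow x}]\ge cn\,e^{-\tau(x)}.
\]
Put $s=n^{1/10}$. If $V>n^{4/3}$, the box contains $j=\lceil cn^{4/3}/s^2\rceil$ sites at mutual distances at least $4s$, each connected to distance $s$. By (b) and (c) this has probability at most $(Cn^2e^{-cs})^j\le\exp(-cn^{6/5})$. Hence $\psi[V\delta_{0\leftrightarrow x}]\le Cn^{4/3-1/2}e^{-\tau(x)}$, a contradiction for large $n$.

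If $b\le0$, a minimizer in \eqref{b} gives equality in Wulff's inequality and is a translate of $W_*$. But $W_*$ has width $2\lambda_*<1$. The $1\times\lambda_*$ rectangle shows that $b\le2\tau_1\lambda_*<\tau_1$.

For $|K|\ge\lambda_*$, \eqref{lens} follows from the definition. Otherwise let $t=1-\sqrt{|K|/\lambda_*}$. By the Brunn--Minkowski inequality, $K+tW_*$ is admissible in \eqref{b}, and its perimeter is $\Per(K)+2\tau_1t$.
\end{proof}

\section{Multicanonical sampling}

Many algorithms sample from a distribution that depends only on the energy. Besides multicanonical sampling, these include umbrella sampling in the energy (\cite{TV}), simulated tempering (\cite{MP}), and the optimized ensembles of \cite{THT}. The algorithm of \cite{WL} is a way of learning the multicanonical weights. We assume that the weights are known exactly.

\cite{BN} reported a power law for the tunnelling time at $q=10$. \cite{NH} then argued that an exponential slowing down remains. They attributed it to the transition from a droplet to a strip studied by \cite{Sh} and \cite{LZ}. In the Ising model with a flat magnetization histogram they measured the ratio $0.121(14)$, against the predicted $0.1346\ldots$. \cite{Bauer} found the same bottleneck in the Potts model. With optimized weights they observed exponential growth for large $q$, and power laws for moderate $q$ at the accessible sizes. We have not found a proof of the predicted behavior in the literature.

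On the rigorous side, tempering is slow on the mean-field Potts model by \cite{BR}, and so is Equi-Energy sampling by \cite{EL}. For the lattice model with Boltzmann weights, exponential lower bounds are due to \cite{BCT} for large $q$ and to \cite{GL} for the planar model with $q>4$. These bounds rest on the rarity of phase coexistence, which is exactly what a flat histogram removes. A model for sharp exponents is the result of \cite{Ma} on the Glauber dynamics of the Ising model.

We now give the definitions. A distribution on $\Omega$ is \emph{energy-based} if the probability of $\sigma$ depends only on $H(\sigma)$. Let $n_H\le2N+1$ be the number of values of $H$. The multicanonical distribution is
\begin{equation}\label{mu}
\mu(\sigma)=\frac1{n_H\,|\{H=H(\sigma)\}|}=\frac{\pi(\sigma)}{n_H\,\pi(H=H(\sigma))}.
\end{equation}
The \emph{multicanonical chain} $T$ is the lazy single-site Metropolis chain for $\mu$. That is, if $\sigma$ and $\sigma'$ differ at exactly one site, then
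\begin{equation}\label{metro}
\mu(\sigma)T(\sigma,\sigma')=\frac{\min\{\mu(\sigma),\mu(\sigma')\}}{2(q-1)N}.
\end{equation}

Fix $a\in(0,\frac1{20}]$ and put $\Omega_d=\{u\le a\}$, $\Omega_o=\{u\ge1-a\}$. Let $(Y_t)_{t\in\Z}$ be a stationary process in $\Omega$. A \emph{passage} is a time interval $[s,t]$ with $Y_s\in\Omega_d$, $Y_t\in\Omega_o$ and no visit to either set in between. The \emph{round-trip time} is
\[
\trt=1/\Prob(\text{a passage starts at time }0)\in(0,\infty].
\]
For an ergodic process this is the long-run mean duration of a trip from $\Omega_d$ to $\Omega_o$ and back, the customary measure of performance for these algorithms.

\begin{lemma}\label{rate}\leavevmode
\begin{enumerate}
\item[(a)] If $Y$ visits $B\subset\Omega$ during every passage, then $\trt\ge1/\Prob(Y_0\in B)$.
\item[(b)] Let $\mathcal E(g)=\frac12\sum_{\sigma,\sigma'}\mu(\sigma)T(\sigma,\sigma')(g(\sigma')-g(\sigma))^2$. For the multicanonical chain,
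\[1/\trt=\min\{\mathcal E(g):g=0\text{ on }\Omega_d,\ g=1\text{ on }\Omega_o\},\]
and the spectral gap is at most $(2N+1)^2/\trt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Passages are disjoint. So the number of passages starting in $[0,n)$ exceeds the number of visits to $B$ in $[0,n)$ by at most one. Take expectations and let $n\to\infty$ to get (a). The formula in (b) is the Dirichlet principle (see \cite{BdH}). The minimizer has variance at least $\mu(\Omega_d)\mu(\Omega_o)\ge(2N+1)^{-2}$, which bounds the gap.
\end{proof}

\section{The exact rate of torpid tunnelling on the planar Potts model}

\begin{theorem}\label{main}
Let $q\ge5$ and $0<a\le\frac1{20}$, and let $b>0$ be given by \eqref{b}.
\begin{enumerate}
\item[(i)] For each $L$ let $Y$ be a stationary process in $\Omega$ such that the law of $Y_0$ is energy-based. Assume that consecutive states differ in at most $\Delta_L=o(L^2)$ sites. Then $\trt\ge e^{(b-o(1))L}$.
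\item[(ii)] The multicanonical chain has $\trt=e^{(b+o(1))L}$. Its spectral gap is at most $e^{-(b-o(1))L}$.
\end{enumerate}
\end{theorem}

In (i) the process need not be reversible or even Markovian.

The idea is that the ordered phase occupies a rescaled set $U\subset\T$ with $\pi$-probability about $e^{-L\Per(U)}$. Given the energy, this probability becomes $e^{-L(\Per(U)-I(|U|))}$. On every continuous route from the empty set to the whole torus, $\Per(U)-I(|U|)$ reaches the value $b$, and on one route it does not exceed $b$.

We work with the scales
\[
\rho=\lceil\log^2L\rceil,\qquad r=L^{1/10},\qquad D=L^{1/5},\qquad R=L^{1/4}.
\]
A cluster or region is \emph{large} if its diameter is at least $R$, and \emph{small} otherwise. A sequence of events is \emph{negligible} if the probabilities are $O(e^{-\alpha L})$ for every $\alpha$.

\begin{lemma}\label{mix}
Let $\Lambda\subset\mathbb E$ have diameter at most $L/10$, and let $\Lambda'$ be its $\rho$-neighborhood. Let $\psi'$ be the law of $X|_\Lambda$ under $\psi_L$, given any values of $X$ on any set of edges outside $\Lambda'$. Then, uniformly in these choices, $\psi'(A)=(1+o(1))\psi(A)$ for monotone events $A$ on $\Lambda$, and the total variation distance of $\psi'$ from $\psi|_\Lambda$ is $o(1)$.
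\end{lemma}

\begin{proof}
Both $\psi'$ and $\psi$ lie stochastically between $\psi^-_{\Lambda'}$ and $\psi^+_{\Lambda'}$ on $\Lambda$. These two measures arise from $\psi$ by conditioning on $X\equiv\pm1$ on the part of a surrounding box outside $\Lambda'$. Theorem \ref{input}(b) applies with $\eta\le CL^4e^{-c\rho}$ and gives the first claim. In a monotone coupling, the two extreme configurations differ on $\Lambda$ with probability at most $C|\Lambda|\eta=o(1)$. This gives the second claim.
\end{proof}

In particular, with $\psi_L$-probability $1-o(1)$ all clusters have diameter less than $\rho$.

\medskip\noindent\textbf{From $X$ to the spins.}
The following is a torus version of the couplings of \cite{BKW} and \cite{GP}. The \emph{tile} of $e$ is the square with diagonals $e$ and $e^*$. Each of its four open \emph{sides} lies in one region. Choose $\zeta$ with $2\cosh\zeta=\sqrt q$, so that $\kappa=2\cosh(\zeta/2)$. The sign of $\zeta$ will be fixed later. Define a law $\PP$ of $(X,s,\omega,\sigma)$ in four steps.
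\begin{enumerate}
\item Draw $X$ from $\psi_L$.
\item Give the regions independent uniform signs $s=\pm1$. Each side inherits the sign of its region.
\item Open the edges independently, with probabilities $g_e(s)$. If the four sides of the tile of $e$ all have sign $\pm1$, then $g_e=e^{\pm\zeta/2}/\kappa$. Otherwise the signs determine $X_e\in\{-1,1\}$, and $g_e=\delta_{X_e=1}$.
\item Color the clusters of the resulting set $\omega$ independently and uniformly to obtain $\sigma$.
\end{enumerate}
To realize step (2) locally, we attach independent uniform marks $\pm1$ to the sides and give each region the mark of its first side. For a small region, ``first'' refers to the lexicographic order in a planar lift.

\begin{lemma}\label{compare}
Let $\mathcal N$ be the event that $\omega$ has at least $L^{9/10}$ large clusters. It is $\QQ$-negligible. Moreover, $\PP(\omega,\sigma)\le e^{o(L)}\QQ(\omega,\sigma)$ everywhere, and $\QQ(\omega,\sigma)\le e^{o(L)}\PP(\omega,\sigma)$ off $\mathcal N$.
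\end{lemma}

\begin{proof}
Cover the torus by a bounded number of squares of side $L/2$, such that each ball of radius $2R$ lies in one of them. On $\mathcal N$, some square contains $j=\lceil cL^{9/10}\rceil$ sites that lie in distinct clusters and are each connected inside the square to distance $R/2$. Closing the edges that leave the square changes probabilities by at most $e^{CL}$ and produces the free measure. Explore the $j$ clusters one after another. The unexplored part always carries a free measure, which is dominated by the free measure on $\Z^2$. Hence $\phi(\mathcal N)\le e^{CL}(Ne^{-cR})^j$, and $jR\ge cL^{23/20}$.

For the comparison it suffices to consider $\omega$. Write $\asymp$ for proportionality up to bounded factors. By Euler's formula, $X$ has $k(X)-n_0(X)+O(1)$ regions. So $\PP(X,s)\asymp(\kappa-2)^{n_0(X)}$ whenever $s$ is constant on regions. Summing over $X$ gives a tile with four equal signs the weight $1+1+(\kappa-2)=\kappa$, and any other admissible tile the weight $1$.

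The loops that separate $\omega$ from its dual consist of two arcs per tile, each joining two adjacent sides. The arcs are parallel to $e$ if $e$ is open and to $e^*$ otherwise. By the above, $\PP(s,\omega)$ vanishes unless $s$ is constant along each loop. In that case it is $\asymp$ a product over the arcs, with factor $e^{\zeta s/4}$ at open edges and $e^{-\zeta s/4}$ at closed edges. The two kinds of arcs are quarter turns in opposite directions. Their numbers therefore differ by $4$ on a contractible loop and agree on a non-contractible loop. Summing over $s$ gives
\[
\PP(\omega)\asymp\sqrt q^{\,l_c}\,2^{l_n},
\]
where $l_c$ and $l_n$ count the contractible and non-contractible loops. Euler's formula also gives $\phi(\omega)\asymp\sqrt q^{\,l_c+l_n}$. Thus, up to bounded factors,
\[
\phi(\omega)=Z^{-1}(\sqrt q/2)^{l_n}\,\PP(\omega),\qquad Z=\PP[(\sqrt q/2)^{l_n}]\ge1.
\]
A cluster borders at most two non-contractible loops, and it is large if it borders any. So $l_n\le2L^{9/10}$ off $\mathcal N$. Summing the last display over $\omega\notin\mathcal N$ shows that $Z\le e^{o(L)}$. Both inequalities follow.
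\end{proof}

\medskip\noindent\textbf{Phase labels.}
Divide the continuous torus into $M^2$ equal square \emph{cells}, where $M=\lfloor L/(10R)\rfloor$. The \emph{hull} of a small connected graph is the graph together with the holes it encloses. Hulls of small clusters are nested or disjoint, and they meet no large cluster or region. A curve that avoids the large clusters can therefore be diverted around the maximal hulls so that it avoids $G(X)$, without moving its points in large regions.

It follows that a cell which meets no large cluster meets exactly one large region. We call such a cell \emph{labelled}, and its label is the sign of that region. It also follows that \emph{every curve joining two cells with different labels meets a large cluster}.

Let $v$ be the indicator of the cells labelled $+1$, rescaled to $\T$. To define the energy profile $u_\sigma\in L^1(\T)$, put the value $(\delta_{\sigma_x=\sigma_y}-h_d)/(h_o-h_d)$ on the tile of each edge $xy$, average over each cell, and rescale. Then $\int u_\sigma=u(\sigma)$, and changing one spin changes $u_\sigma$ by $O(1/N)$ in $L^1$.

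\begin{lemma}\label{bulk}
For a suitable sign of $\zeta$ and every $\vep>0$, it is $\PP$-negligible that more than $\vep M^2$ cells are unlabelled or that $\|u_\sigma-v\|_1>\vep$.
\end{lemma}

\begin{proof}
Let $s^\pm$ arise from $s$ by giving all large regions the sign $\pm1$. In the plane, under $\psi$, give the finite regions independent signs and the infinite regions the sign $\pm1$, and let $\gamma_\pm$ be the resulting expectation of $g_e$. Choose the sign of $\zeta$ so that $\gamma_+\ge\gamma_-$. Call a cell \emph{good} if it is labelled and, for both signs, the average of $g_e(s^\pm)$ over the cell is within $\vep$ of $\gamma_\pm$.

Goodness depends on $X$ and the marks within distance $2R$ of the cell. In the plane its probability tends to $1$. This follows from Theorem \ref{input}(c) and the ergodic theorem, since $\psi$ is mixing and a given side lies in a large finite region with probability $o(1)$. Split the cells into nine classes of mutually non-adjacent cells, and apply Lemma \ref{mix} successively within each class. More than $\vep M^2$ cells fail to be good with probability at most $9\cdot2^{M^2}o(1)^{\vep M^2/9}$. This is negligible because $M^2\ge cL^{3/2}$.

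Given $(X,s)$, the edges of $\omega$ are independent with means $g_e(s)$. Under $\QQ$ and given $\sigma$, they are independent with means $p\,\delta_{\sigma_x=\sigma_y}$. In both cases Hoeffding's inequality makes it negligible that the density of $\omega$ deviates from its conditional mean by $\vep$ in more than $\vep M^2$ cells. Lemma \ref{compare} transfers the second statement to $\PP$. Put $h_\pm=\gamma_\pm/p$. Off a $\PP$-negligible event, all but $3\vep M^2$ cells are then labelled and have a fraction of monochromatic edges within $C\vep$ of $h_+$ or $h_-$, according to their label.

It remains to show that $h_-=h_d$ and $h_+=h_o$. With probability $1-o(1)$ there is no large cluster, and then all cells have the same uniform label. By Lemma \ref{compare}, $\pi(|H/2N-h_\pm|\le\vep)\ge e^{-o(L)}$ for every $\vep$. By \eqref{pressure} and Chernoff's bound, $H/2N\notin[h_d-\vep,h_o+\vep]$ has $\pi$-probability at most $e^{-cN}$. So $h_\pm\in[h_d,h_o]$.

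Conversely, $H/2N>h_++\vep$ is $\pi$-negligible. For fixed $\alpha>0$ and large $L$, convexity and \eqref{pressure} give
\[
e^{2\alpha h_oL-CL}\le\pi[e^{\alpha H/L}]\le e^{2\alpha(h_++\vep)L}+1 .
\]
Letting $L\to\infty$, $\alpha\to\infty$ and $\vep\to0$ yields $h_o\le h_+$. The same argument with $\alpha<0$ yields $h_d\ge h_-$.
\end{proof}

\medskip\noindent\textbf{The cost of interfaces.}
We next bound the probability of a profile by its perimeter, in the spirit of the $L^1$ theory of the Wulff construction (see \cite{BIV}). The first step adapts the skeleton construction of \cite{CIV}.

\begin{lemma}\label{forest}
To each $X$ one can assign a finite union $\F$ of segments such that every large cluster lies within distance $CD$ of $\F$ and every component of $\F$ has diameter at least $R/2$. For each $\alpha>0$, the $\tau$-length of $\F$ exceeds $\alpha L$ with $\psi_L$-probability at most $e^{-(\alpha-o(1))L}$.
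\end{lemma}

\begin{proof}
In this proof distances are measured with $\tau$. We choose primal or dual vertices $z_1,z_2,\dots$ successively, breaking ties by a fixed order. Let $A$ be the union of the balls of radius $r+\sqrt r$ around the vertices chosen so far. A vertex $z$ is \emph{admissible} if a path of drawn edges, with all its vertices outside $A$, leads from $z$ to distance $r$ from $z$. The rules are as follows.
\begin{enumerate}
\item If an admissible vertex lies within $r+2\sqrt r$ of some $z_i$, choose it and join it to $z_i$ by a segment.
\item Otherwise, if a vertex of a large cluster is at distance more than $D$ from all $z_i$, choose it and call it a \emph{root}. It is admissible.
\item Otherwise stop.
\end{enumerate}
Let $n$ be the number of chosen vertices.

Whenever rule (1) does not apply, every cluster with a vertex in $A$ lies within $3r$ of the chosen vertices. Indeed, on a path from $A$ to a more distant vertex, the successor of the last vertex in $A$ would be eligible under rule (1). The cluster of a root contains a path from the root to distance $D/2$. So at least $cD/r$ vertices are chosen from this root until rule (1) is exhausted, and there are at most $Cnr/D$ roots.

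Now add segments of length at most $7r$ between chosen vertices, one at a time, as long as this joins two different trees. Let $\F$ be the result. Fewer segments are added than there are roots, so $\F$ has length at most $(1+o(1))nr$. Each tree contains a root. It also contains all chosen vertices within $3r$ of the cluster of that root, because this cluster is connected. So its Euclidean diameter is at least $R/2$. The covering property follows from rule (3).

Fix a possible sequence $z_1,\dots,z_j$. Admissibility of $z_i$ at step $i$ is a monotone event. It depends only on edges within $r+C$ of $z_i$ and outside the earlier balls. These edge sets are at mutual distances at least $\sqrt r-C\gg\rho$. By Lemma \ref{mix} and Theorem \ref{input}(c), each event has conditional probability at most $Cre^{-r}$ given the earlier ones. Hence $\psi_L(n\ge j)\le(CNre^{-r})^j=e^{-(1-o(1))rj}$.
\end{proof}

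\begin{proposition}\label{ldp}
For every closed set $\mathcal C\subset L^1(\T)$,
\[
\limsup_{L\to\infty}\frac1L\log\pi(u_\sigma\in\mathcal C)\le-\inf\{\Per(U):\delta_U\in\mathcal C\}.
\]
\end{proposition}

\begin{proof}
Let $\ell=L/M$. Take two cells in the same row with different labels. Let $Q$ be the rectangle of height $\ell$ between their vertical midlines, and let $Q^+$ be its extension by $\ell$ upwards and downwards. We claim that
\begin{equation}\label{rect}
\int_{\F\cap Q}|dy|\ge\ell-C\frac DR\operatorname{length}(\F\cap Q^+).
\end{equation}
Every horizontal segment across $Q$ meets a large cluster at a point outside the two cells. This point is at distance at least $5R$ from $\partial Q^+$. So it is within $CD$ of a component of $\F\cap Q^+$ of length at least $R/2$. There are at most $2\operatorname{length}(\F\cap Q^+)/R$ such components. Their vertical projections are intervals whose $CD$-neighborhoods cover that of $Q$. This proves \eqref{rect}. The same holds for columns.

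Let $\alpha$ be smaller than the infimum. By Lemmas \ref{compare}--\ref{forest} it suffices to find $\vep>0$ such that, for large $L$, the following three conditions are incompatible: $\F$ has $\tau$-length at most $\alpha L$; at most $\vep M^2$ cells are unlabelled; and $\dist(v,\mathcal C)\le\vep$. If there is no such $\vep$, we obtain a sequence of configurations satisfying them with $L\to\infty$ and $\vep\to0$.

Let $\nu_L=(\nu^1_L,\nu^2_L)$ be the pair of measures $(|dx|,|dy|)$ on the rescaled $\F$. Along a subsequence $\nu_L\to\nu$ weakly, and $\int\tau(\nu)\le\alpha$ by lower semicontinuity. Let $t\le1/4$ be a multiple of $1/M$. Sum \eqref{rect} over all pairs of differently labelled cells at rescaled horizontal distance $t$. The rectangles $Q$ overlap at most $tM$ times and the $Q^+$ at most $3tM$ times, apart from their boundaries, which we assign in a half-open way. For continuous $\chi\ge0$ we obtain
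\begin{equation}\label{shift}
\int\chi\,|v(\cdot+te_1)-v|\le t\int\chi_t\,d\nu^2_L+o(1),
\end{equation}
where $\chi_t(z)$ is the maximum of $\chi$ within distance $2t$ of $z$. The analogous bound holds for $e_2$ and $\nu_L^1$.

Taking $\chi=1$, the Kolmogorov--Riesz criterion gives a subsequence along which $v\to\delta_U\in\mathcal C$ in $L^1$. Letting $L\to\infty$ and then $t\to0$ in \eqref{shift} shows that the partial derivatives of $\delta_U$ are measures with $|\partial_1\delta_U|\le\nu^2$ and $|\partial_2\delta_U|\le\nu^1$. Since $\tau$ is monotone, $\Per(U)\le\int\tau(\nu)\le\alpha$. This is a contradiction.
\end{proof}

\medskip\noindent\textbf{The barrier.}
We need a second order parameter that tells droplets from strips. Fix $0<\theta<a/4$. For $g\in L^1(\T)$ let $F_1(g)$ be the smallest average of $g$ over a vertical strip of width $\theta^2$. Define $F_2(g)$ in the same way with horizontal strips, and let $F=\max\{F_1,F_2\}$. Then $F$ is Lipschitz on $L^1(\T)$ and $F(g)\le\int g$. Let $\mathcal B$ be the closed set of all $g$ that satisfy one of the following:
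\begin{enumerate}
\item[(B1)] $\theta\le F(g)\le2\theta$ and $\int g\le1-a$;
\item[(B2)] $F(g)\ge\theta$ and $\int g\le a$;
\item[(B3)] $F(g)\le2\theta$ and $1-a\le\int g\le1-a/2$.
\end{enumerate}

\begin{lemma}\label{geom}
Every $U\subset\T$ satisfies $\Per(U)\ge I(|U|)$. If $\delta_U\in\mathcal B$, then
\[\Per(U)\ge I(|U|)+b-C\sqrt\theta,\]
with $C$ independent of $\theta$.
\end{lemma}

\begin{proof}
As $I+b<3\tau_1$, we may assume that $\Per(U)\le3\tau_1$. Let $f(x)$ be the length of the vertical section of $U$ at $x$, and let $S_i=\{f=i\}$ for $i=0,1$. Almost every vertical line with $0<f<1$ meets the boundary at least twice. The projection of $|\partial_1\delta_U|$ to the $x$-axis dominates $|df|$. By Jensen's inequality,
\begin{equation}\label{proj}
\Per(U)\ge\int\tau\big(2\delta_{0<f<1}\,dx,\;df\big).
\end{equation}
In particular $f$ has total variation at most $3$.

If $S_0$ and $S_1$ are both null sets, the right side of \eqref{proj} is at least $2\tau_1$. If neither is null, $f$ has total variation at least $2$, and the same bound holds. If only $S_0$ has positive measure, cut the circle at a continuity point of $f$ in $S_0$. The right side is then the perimeter of the planar set $\{|y|<f(x)/2\}$, and Wulff's inequality applies. In the remaining case pass to the complement of $U$. This proves the first claim.

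For the second claim write $F_i=F_i(\delta_U)$. Clearly $|S_1|\le F_2\le|U|$ and $|S_0|\le1-|U|$. Let $\bar f(x)=\theta^{-2}\int_x^{x+\theta^2}f$, so that $F_1=\min\bar f$. If $F_1\ge\theta$, then $\theta|S_0|\le\|f-\bar f\|_1\le3\theta^2$, and so $|S_0|\le3\theta$. By symmetry we may assume $F=F_1$.

In cases (B2) and (B3) we get $|S_0|+|S_1|\le a+3\theta$. So $\Per(U)\ge2\tau_1(1-a-3\theta)$, whereas $I(|U|)\le4\tau_1\sqrt a$. The claim follows because $2(1-a)-4\sqrt a>1$ and $b<\tau_1$.

In case (B1) we get $|S_0|+|S_1|\le5\theta$. By \eqref{proj} and Jensen's inequality,
\[
\Per(U)\ge\int_0^1\tau(2,\bar f\,')\,dx-10\tau_1\theta .
\]
Cut the circle at a minimum point of $\bar f$. The integral is the $\tau$-length of the closed planar curve formed by the graphs of $\pm(\bar f-F_1)/2$. The convex hull of this curve has no larger perimeter, has width $1$, and has area at least $|U|-2\theta$. Now apply \eqref{lens}.
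\end{proof}

\medskip\noindent\textbf{Moving an interface.}
A \emph{shape} is a pair $(S,f)$. Here $S$ is a closed arc of $\mathbb R/\Z$ or the whole circle, and $f:\mathbb R/\Z\to[0,1]$ is a Lipschitz function that is identically $0$ or identically $1$ off $S$. The shape represents the set $\{|y|<f(x)/2\}\subset\T$. Its area is $\int f$ and its \emph{cost} is $\int_S\tau(2,f')\,dx$. A \emph{deformation} is a family $(S_t,f_t)_{0\le t\le1}$ of shapes with a common Lipschitz constant, continuous in the Hausdorff and supremum metrics. We denote its cost at time $t$ by $\Gamma(t)$.

\begin{proposition}\label{plant}
Fix a deformation and $\vep>0$. For large $L$ there are $m\le e^{\vep L}$, times $t_0,\dots,t_m\in[0,1]$ with $t_0=0$ and $t_m=1$, and random configurations $\sigma_0,\dots,\sigma_m$ with the following properties. Consecutive configurations differ in at most one site, $|u(\sigma_k)-\int f_{t_k}|\le\vep$ always holds, and
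\[
\Prob(\sigma_k=\sigma)\le e^{(\Gamma(t_k)+\vep)L}\,\pi(\sigma)\qquad\text{for all }k\text{ and }\sigma .
\]
\end{proposition}

\begin{proof}
Constants may depend on the deformation, and it suffices to prove the claim with $C\vep$ in place of $\vep$.

\emph{Step 1: polygons.} Cut the torus into vertical columns at integer abscissae $x_j$ with spacings between $r$ and $2r$. For a vector $w=(w_j)$ with entries in $\{0,\dots,L\}$, join consecutive upper nodes $(x_j,\lceil w_j/2\rceil)$ by segments, and likewise the lower nodes $(x_j,-\lfloor w_j/2\rfloor)$. Let $U_w$ be the set between the two polygons. Column $j$ is \emph{idle} if $w_j=w_{j+1}\in\{0,L\}$, in which case its two segments coincide. Otherwise the column and its segments are \emph{active}.

Take a grid of times so fine that consecutive shapes are $1/L$-close. Consider the vectors $w_j=\lfloor Lf_t(x_j/L)\rfloor$ for these times, and pass from each to the next one coordinate at a time. After erasing loops we have a list of at most $(L+1)^{L/r}=e^{o(L)}$ vectors, in which consecutive vectors differ in one coordinate. Each $w$ in the list comes with a time $t$ such that $|w_j-Lf_t(x_j/L)|\le2$ for all $j$, and such that all columns at distance more than $1$ from $LS_t$ are idle. So $|U_w|=(\int f_t+o(1))N$. By Jensen's inequality the active segments have total $\tau$-length at most $(\Gamma(t)+o(1))L$.

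\emph{Step 2: drawing the boundary.} For an active column $j$, let $\Lambda_j$ consist of the edges that have abscissae in $[x_j+\rho,x_{j+1}-\rho]$ and lie within distance $r$ of one of its two segments. For each of these segments, take lattice sites $y,y'$ nearest to its points with abscissae $x_j+4\rho$ and $x_{j+1}-4\rho$. Let $A_j$ be the increasing event that, for both segments, $y$ and $y'$ are joined by drawn edges of $\Lambda_j$ within distance $r$ of the segment. If $l_j$ is the total $\tau$-length of the two segments, then for every configuration off $\Lambda_j$
\begin{equation}\label{Aj}
\psi_L(A_j\mid X\text{ off }\Lambda_j)\ge e^{-(1+C\vep)l_j}.
\end{equation}
To see this, fix $n\ge1/\vep$ such that $\psi(0\leftrightarrow z)\ge3e^{-(1+\vep)\tau(z)}$ for $|z|\ge n$. Go from $y$ to $y'$ through sites within distance $1$ of the segment, in steps $z$ with $n\le|z|\le3n$. For large $L$, Lemma \ref{mix} shows that each step is realized within distance $\rho$ of its starting point with conditional probability at least $e^{-(1+\vep)\tau(z)}$. The FKG inequality gives \eqref{Aj}.

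Now draw one sample $X$ from $\psi_L$, to be used for all $w$. Let $\mathcal G$ be the event that all its clusters have diameter less than $\rho$. Given $X$, draw independently, for each $j$ and each active pair $(w_j,w_{j+1})$ that occurs, a configuration on $\Lambda_j$ from $\psi_L(\cdot\mid X\text{ off }\Lambda_j,\,A_j)$. For each $w$, substitute these configurations into $X$ in all active columns.

On $\mathcal G$, no cluster formed by the edges off $\bigcup\Lambda_j$ touches two different sets $\Lambda_j$. For such an outside configuration the weight \eqref{psi} factorizes over the $\Lambda_j$. The substituted edges then have exactly the law $\psi_L(\cdot\mid X\text{ off }\bigcup\Lambda_j,\ \bigcap A_j)$, and \eqref{Aj} bounds the probability of the conditioning event from below.

Finally, set the value $1$ along fixed lattice paths of length $O(\rho)$ that join the sites $y,y'$ to the endpoints of their segments. Call the result $X^w$. This last operation affects a deterministic set of $O(\rho L/r)=o(L)$ edges, and changing one edge changes \eqref{psi} by a bounded factor. Hence, for every $\xi$,
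\begin{equation}\label{dens}
\Prob(\mathcal G,\,X^w=\xi)\le e^{(\Gamma(t)+C\vep)L}\,\psi_L(\xi).
\end{equation}

Each active segment is now accompanied, within distance $r$, by a drawn path with the same endpoints. Select it by a fixed rule from the configuration substituted in that column. Segment and path together bound, modulo $2$, a set of diameter $O(r)$. Let $\tilde U_w$ be the symmetric difference of $U_w$ and all these sets. Its boundary consists of drawn edges. So each region of $X^w$ lies either inside or outside $\tilde U_w$.

\emph{Step 3: signs, bonds and colors.} Take independent marks on the sides, uniform variables $V_e\in[0,1]$ on the edges, and uniform colors on the sites, again the same for all $w$. A small region of $X^w$ receives the mark of its first side. A large region receives $+1$ if it lies in $\tilde U_w$ and $-1$ otherwise. This defines $s^w$. Let $\omega^w=\{e:V_e\le g_e(s^w)\}$. A small cluster of $\omega^w$ receives the color of its first site, and a large cluster receives the color $1$. This defines $\sigma^w$.

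We count the large regions. If all components of the boundary of a large region are small, then this region is the complement of their hulls, and it is the only large region. Otherwise it borders at least $R$ edges of large clusters. On $\mathcal G$ all large clusters of $X^w$ lie within distance $2r$ of the active segments, so they have $O(rL)$ edges. An edge borders at most two regions. Hence there are $O(rL/R)=o(L)$ large regions.

Prescribing their signs multiplies the bound \eqref{dens} by at most $2^{o(L)}$. By Lemma \ref{compare}, the event $\mathcal G\cap\{\omega^w\in\mathcal N\}$ is then negligible. Off $\mathcal N$, prescribing the colors of the large clusters costs a factor $q^{o(L)}$. So on $\mathcal G\cap\{\omega^w\notin\mathcal N\}$ the law of $(X^w,s^w,\omega^w,\sigma^w)$ is at most $e^{(\Gamma(t)+C\vep)L}\,\PP$.

Lemma \ref{bulk} therefore applies to this quadruple. On $\mathcal G$, every cell at distance more than $Cr$ from the active segments is labelled, with label $+1$ exactly if it lies in $U_w$. Thus $|u(\sigma^w)-\int f_t|\le2\vep$ on $\mathcal G$, except on an event that is negligible uniformly in $w$. The list has $e^{o(L)}$ members. So with probability at least $1/2$ the event $\mathcal G$ occurs and none of the exceptional events does. We condition on this. By Lemma \ref{compare},
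\[
\Prob(\sigma^w=\sigma)\le e^{(\Gamma(t)+C\vep)L}\,\pi(\sigma).
\]

\emph{Step 4: single spin changes.} Let $w,w'$ be consecutive vectors, differing at $j$. Then $(X^w,\tilde U_w)$ and $(X^{w'},\tilde U_{w'})$ agree outside the $Cr$-neighborhood of the two nodes at $x_j$. Each rule in Step 3 uses only data within distance $R+2$. So $\sigma^w$ and $\sigma^{w'}$ agree outside a deterministic set of $O(R^2)=O(\sqrt L)$ sites. Change these sites one at a time. Each intermediate configuration agrees with $\sigma^w$ off this set. Its law therefore obeys the last bound up to a factor $(qe^{4\beta_c})^{O(\sqrt L)}$, and its value of $u$ differs from $u(\sigma^w)$ by $o(1)$. Concatenating these paths proves the proposition.
\end{proof}

Convex sets give shapes as follows. Let $K$ have width at most $1$ and vertical sections of length at most $1$. Let $S$ be its horizontal projection, centered at $0$, and let $f_K$ be its section length, which is concave on $S$. The \emph{$\vep$-truncation} of $K$ is the shape with $f=\min\{f_K,\vep^{-1}\dist(\cdot,\partial S)\}$ on $S$ and $f=0$ elsewhere. This function is $\vep^{-1}$-Lipschitz, and at most $2\vep$ of the area is lost. The cost is at most $\Per(K)$, because neither Steiner symmetrization nor passing to a convex subset increases the perimeter. A continuous family of such convex bodies yields a deformation.

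\begin{lemma}\label{shell}
Let $\eta>0$. Uniformly over the integers $E$ with $\lambda:=(E/2N-h_d)/(h_o-h_d)\in[\eta,1-\eta]$,
\[\pi(H=E)=e^{-(I(\lambda)+o(1))L}.\]
\end{lemma}

\begin{proof}
Cover $[\eta,1-\eta]$ by finitely many closed intervals of a small length $\vep$. The upper bound follows from Proposition \ref{ldp} and Lemma \ref{geom}, applied to each interval, since $I$ is continuous.

For the lower bound, fix the interval that contains $\lambda$. Choose a deformation whose area starts $2\vep$ below the interval and ends $2\vep$ above it, and whose cost is at most $I(\lambda)+C\sqrt\vep$ throughout. Depending on the interval, use truncated dilates of $W_*$, their complements ($f\mapsto1-f$), or flat strips ($f$ constant). Apply Proposition \ref{plant}.

In every $\sigma_k$, overwrite a fixed bounded patch so that it contains three distant sites of color $5$, each with neighbors of colors $1,2,3,4$. This costs a constant factor in the probability bound. Along the sequence, $H$ starts below $E$, ends above $E$, and changes by at most $4$ per step. So at some step $E-H\in\{0,1,2,3\}$. Recoloring $E-H$ of the three sites with the color $1$ produces the energy $E$ exactly. A union bound over the step and the number of recolored sites gives
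\[1\le C(m+1)\,e^{(I(\lambda)+C\sqrt\vep)L}\,\pi(H=E).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $B=\{\sigma:u_\sigma\in\mathcal B\}$. On $B$ we have $\theta\le u\le1-a/2$. Cover this range by finitely many closed intervals of length $\theta$. Apply Proposition \ref{ldp} and Lemma \ref{geom} to each of them, and divide by the estimate of Lemma \ref{shell}. For large $L$ and every value $E$ of $H$ this gives
\[
\pi(B\mid H=E)\le e^{-(b-C\sqrt\theta)L}.
\]
The law $\pi(\cdot\mid H=E)$ is uniform on $\{H=E\}$, and every energy-based distribution is a mixture of these laws. So the same bound holds for $\Prob(Y_0\in B)$.

In one step of $Y$, both $u(\sigma)$ and $F(u_\sigma)$ change by $o(1)$. Consider a passage that avoids $B$. At its start $u\le a$, so $F<\theta$ by (B2). At its end $1-a\le u\le1-a/2$, so $F>2\theta$ by (B3). Hence $F\in[\theta,2\theta]$ at some intermediate time. At that time $u<1-a$, so (B1) holds, which is a contradiction. Thus every passage visits $B$. Lemma \ref{rate}(a) gives $\trt\ge e^{(b-C\sqrt\theta)L}$, and $\theta$ is arbitrarily small.

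(ii) The lower bound on $\trt$ and the bound on the gap follow from (i) and Lemma \ref{rate}(b). For the upper bound fix a small $\vep$, and let $K$ be a minimizer in \eqref{b}. We concatenate the following deformations, using $\vep$-truncations in the first two.
\begin{enumerate}
\item Dilate $W_*$ from area $a/2$ up to area $\lambda_*$.
\item Follow $K_t=(1-t)W_*+tK$ until its width reaches $1$. We have $\Per(K_t)\le2\tau_1+b$, and $|K_t|\ge\lambda_*$ by the Brunn--Minkowski inequality. Compress $K_t$ vertically to area $\lambda_*$, which does not increase the perimeter. The width is at least $2\lambda_*$, so by convexity the vertical sections have length at most $1$.
\item The arc $S$ is now the whole circle. Pass from the current $f$ to the constant $\lambda_*$ through $(1-t)f+t\lambda_*$. This does not increase the cost.
\item Raise the constant from $\lambda_*$ to $1/2$.
\item Run stages (1)--(4) backwards, with $f$ replaced by $1-f$.
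\end{enumerate}
Throughout, $\Gamma(t)\le I(\int f_t)+b+C\sqrt\vep$. Let $\sigma_0,\dots,\sigma_m$ be given by Proposition \ref{plant}. Then $\sigma_0\in\Omega_d$ and $\sigma_m\in\Omega_o$. By \eqref{mu} and Lemma \ref{shell},
\[
\Prob(\sigma_k=\sigma)\le A\,\mu(\sigma),\qquad A=e^{(b+C\sqrt\vep)L}.
\]
Consequently $\Prob(\sigma_k=\sigma,\,\sigma_{k+1}=\sigma')\le A\min\{\mu(\sigma),\mu(\sigma')\}$. Let $g=0$ on $\Omega_d$ and $g=1$ on $\Omega_o$. By the Cauchy--Schwarz inequality and \eqref{metro},
\[
1\le m\sum_{k<m}\mathrm E\big[(g(\sigma_{k+1})-g(\sigma_k))^2\big]\le4qNm^2A\,\mathcal E(g).
\]
Lemma \ref{rate}(b) gives $\trt\le4qNm^2A$. Since $m\le e^{\vep L}$ and $\vep$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
Part (i) applies to the spin component of any stationary chain with auxiliary variables, as long as this component meets its two assumptions. It covers simulated tempering with local updates, optimized ensembles, and irreversible versions of multicanonical sampling such as that of \cite{VL}. It also covers replica exchange between arbitrary energy-based distributions, including exchanges restricted to equal energy bands as in \cite{BGP}. There one follows a single configuration through the exchanges. If the replicas are labelled at random, its law is the average of the laws at the different levels, which is energy-based.

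Stationarity is not the source of the slowness. The uniform distribution on $\Omega$ is at most $(2N+1)\mu$, and it is concentrated on $\Omega_d$ because $1/q=\mathfrak p'(0)\le h_d$. So the multicanonical chain started from independent uniform spins reaches $\Omega_o$ before time $e^{(b-\vep)L}$ with probability $o(1)$.
\end{remark}

\begin{remark}
Theorem \ref{main} does not cover moves that change a positive fraction of the spins, such as the equi-energy jumps analyzed in \cite{EL}. Nor does it cover the adaptive stage of the Wang--Landau algorithm, the mean-field model, or higher dimensions, where \cite{NH} predict a barrier of order $L^{d-1}$. For the relaxation time we have proved only the lower bound $e^{(b-o(1))L}$. A matching upper bound would require control of all metastable shapes, and we leave it open.
\end{remark}

\end{document}
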